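\documentclass[12pt]{article}
\usepackage[centertags]{amsmath}
\usepackage{amsfonts,amssymb,amsthm}

\def\cD{{\mathcal D}}
\def\cL{{\mathcal L}}
\def\cA{{\mathcal A}}
\def\<{\langle}
\def\>{\rangle}
\def\e{\varepsilon}
\def\ff{\varphi}
\def\al{\alpha}
\def\ga{\gamma}
\def\la{\lambda}
\def\ka{\kappa}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}

\begin{document}

\title{On the weak greedy algorithm\\ for the bilinear dictionary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For the bilinear dictionary $\Pi=\{u(x)v(y)\}$ the Pure Greedy Algorithm
produces the Schmidt expansion and is therefore optimal. We ask how much
weakness this optimality can bear. We find the exact order of the error of the
Weak Greedy Algorithm on the generalized octahedron $A_1(\Pi)$ for every
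weakness parameter $t$. The optimal order $m^{-1/2}$ survives if and only if
$t\ge 2/3$. For every $t<1$ the algorithm saturates, and we find the saturation
order. For weakness sequences, convergence on $A_1(\Pi)$ requires exactly the
same condition as convergence for all dictionaries.
\end{abstract}

\section{Introduction}
\label{In}

Spivak and Temlyakov \cite{ST} proposed to study weak greedy algorithms on the
generalized octahedron of an individual dictionary. They settled the
convergence problem for an orthonormal basis, where the octahedron is the unit
ball of $\ell_1$ and the algorithm is far more tolerant to weakness than it is
for a general dictionary. An orthonormal basis has a classical noncommutative
counterpart, the bilinear dictionary. Coefficients become singular numbers,
$\ell_1$ becomes the trace class, and exact greedy steps again give the best
$m$-term approximation. We ask whether the analogy extends to weak greedy
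steps. It turns out that on the octahedron it extends down to the weakness
parameter $2/3$ and no further.

Let $H:=L_2([0,1]^2)$ be the real Hilbert space with the inner product
$\<\cdot,\cdot\>$ and the norm $\|\cdot\|$. Write $(u\otimes v)(x,y):=u(x)v(y)$.
The bilinear dictionary is
$$
\Pi:=\{u\otimes v\,:\,\|u\|_{L_2[0,1]}=\|v\|_{L_2[0,1]}=1\}.
$$
Each $f\in H$ has a Schmidt expansion $f=\sum_i s_i(f)\,u_i\otimes v_i$ with
orthonormal systems $\{u_i\}$, $\{v_i\}$ and singular numbers
$s_1(f)\ge s_2(f)\ge\dots\ge0$ (see \cite{S}). The rank of $f$ is the number of
nonzero $s_i(f)$. Let $A_1(\Pi)$ be the closed convex hull of $\Pi$, let
$\|\cdot\|_{A_1(\Pi)}$ be its Minkowski functional, and let $\sigma_n(f)$ be the
error of best $n$-term approximation with respect to $\Pi$. We use the standard
formulas
$$
\max_{g\in\Pi}|\<f,g\>|=s_1(f),\qquad \|f\|_{A_1(\Pi)}=\sum_i s_i(f),\qquad
\sigma_n(f)^2=\sum_{i>n}s_i(f)^2 .
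$$

{\bf Weak Greedy Algorithm with parameter $b$ (WGA($\Pi,\tau,b$)).} Fix a
weakness sequence $\tau=\{t_k\}_{k=1}^\infty\subset[0,1]$ and $b\in(0,1]$.
Starting from $f_0:=f$, at the $m$th iteration take any $\ff_m\in\Pi$ with
\be\label{In1}
|\<f_{m-1},\ff_m\>|\ge t_m s_1(f_{m-1})\quad\text{and set}\quad
f_m:=f_{m-1}-b\<f_{m-1},\ff_m\>\ff_m .
\ee
A sequence $\{f_m\}$ obtained in this way is called a realization. We omit $b$
from the notation if $b=1$, and we write $t$ for $\tau$ if all $t_k$ are equal
to $t$. For general dictionaries these algorithms come from \cite{VT75} and
\cite{VT111}. For a class $W\subset H$ put
$$
e_m(W,t,b):=\sup\|f_m\|,
$$
where the supremum is over $f\in W$ and over all realizations of the
WGA($\Pi,t,b$). Besides $A_1(\Pi)$ we consider the classes
$$
\cA^r:=\{f\in H\,:\,\sigma_n(f)\le (n+1)^{-r},\ n=0,1,\dots\},\qquad r>0.
$$

{\bf The exponent.} For $t\in(0,1)$ and $b\in(0,1]$ consider all triples
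$(\la,w,h)$ such that
\be\label{In2}
0<w\le h\le\la,\qquad \la-w=1-bt,\qquad \la^2+wh=1-b(2-b)t^2 .
\ee
They form a compact arc, and there is a unique $p=p(t,b)\in(0,2)$ for which
\be\label{In3}
\max_{(\la,w,h)}\left(\la^p+wh^{p-1}\right)=1
\ee
(see Lemma \ref{UL1}). We define
$$
\beta=\beta(t,b):=\frac1p-\frac12 .
$$

\begin{Theorem}\label{InT1} Let $t\in(0,1)$ and $b\in(0,1]$. Then
$$
e_m(A_1(\Pi),t,b)\asymp m^{-\min(1/2,\,\beta)},\qquad m=1,2,\dots,
$$
with constants depending only on $t$ and $b$. Moreover, $\beta\ge1/2$ if and
only if $t\ge 2/(4-b)$.
\end{Theorem}

The exponent $\beta$ keeps its meaning above the threshold $2/(4-b)$, because
it is the saturation order of the algorithm.

\begin{Theorem}\label{InT2} Let $t\in(0,1)$ and $b\in(0,1]$.

{\rm (i)} For every $f\in H$ there is a realization of the WGA($\Pi,t,b$) with
$$
\|f_m\|\ge c(t,b)\,s_1(f)\,(m+1)^{-\beta},\qquad m=0,1,\dots,\qquad c(t,b)>0.
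$$

{\rm (ii)} For every $r>0$, $r\ne\beta$, we have
$e_m(\cA^r,t,b)\asymp m^{-\min(r,\beta)}$ with constants depending only on $t$,
$b$ and $r$.
\end{Theorem}

Section \ref{O} describes what one iteration can do to the singular numbers and
gives the optimal rate above the threshold. Sections \ref{U} and \ref{L}
contain the upper and the lower bounds. In Section \ref{C} we solve Problem 1
of \cite{ST} for the WGA($\Pi,\tau$). For a nonincreasing $\tau$ the criterion
of convergence on the octahedron is $\sum t_k/k=\infty$, whereas for an
orthonormal basis it is $\sum t_k=\infty$. Section \ref{D} contains further
comments.

{\bf Novelty.} The upper bound known for all dictionaries (\cite{VT111},
\cite{VT196}, \cite[Theorem 2.3]{ST}) has the exponent $t/(4+2t)$ when $b=1$.
For $t=b=1$ the sharp exponent over all dictionaries is $0.182\dots$
(Sil'nichenko \cite{Si}, Klusowski and Siegel \cite{KS}). The lower bound in
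\cite{KS}, the lower bound $m^{-Ct}$ of Livshitz and Temlyakov \cite{LT2}, and
the saturation example of DeVore and Temlyakov \cite{DT} all use dictionaries
built for the purpose. Here the dictionary is a fixed classical one, and the
bounds match up to constant factors for all $t$ and $b$. In numerical linear
algebra the symmetric version of (\ref{In1}) with $b=1$ is called inexact
Hotelling deflation. The analysis in \cite{LKBK} concerns its individual
eigenvectors and assumes spectral gaps and very accurate steps. We have not met
the threshold $2/3$ or the exponent $\beta$ in either literature.

The matrix facts that we use are classical. The counting in Lemma \ref{OL1} is
the idea of the spectral shift function, equation (\ref{In3}) is of the type
that defines the Malthusian exponent of a branching process, and Section
\ref{C} adapts the Equalizer procedure of \cite{LT1}. The new tools are the
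potential of Section \ref{U} and the construction of Section \ref{L} that
matches it.

\section{One iteration and the optimal rate of convergence}
\label{O}

Throughout the paper
$$
\ka:=(2-b)/b\ge1,\qquad \theta:=bt,\qquad\text{so that}\qquad
\ka\theta^2=b(2-b)t^2 .
$$
Since $\Pi=-\Pi$, we may assume that the inner products in (\ref{In1}) are
nonnegative. By a {\it step of length $z$} we mean a passage from $f$ to
$f'=f-z\ff$, where $\ff\in\Pi$ and $z=b\<f,\ff\>\ge0$. For such a step
\be\label{O1}
\|f\|^2-\|f'\|^2=\ka z^2 .
\ee
The WGA($\Pi,t,b$) allows the step if and only if $z\ge\theta s_1(f)$. In this
case we call the step {\it admissible}.

\begin{Lemma}\label{OL1} Let $f'=f-z\ff$ with $\ff\in\Pi$ and $z\ge0$. Then the
open intervals with the endpoints $s_i(f)$ and $s_i(f')$, $i=1,2,\dots$, are
pairwise disjoint, and their union $E$ has measure $|E|\le z$.
\end{Lemma}
\begin{proof} The rank of $f-f'$ is at most one, so the Weyl inequalities give
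$$
\max(s_{i+1}(f),s_{i+1}(f'))\le\min(s_i(f),s_i(f')).
$$
Hence the intervals are disjoint. Mirsky's inequality \cite{M} states that
$$
\sum_i|s_i(f)-s_i(f')|\le\sum_i s_i(f-f'),
$$
and the right side equals $z$. (The inequality is proved in \cite{M} for
matrices. The general case follows by replacing $f$ with the partial sums of
its Schmidt expansion and passing to the limit.)
\end{proof}

We also need a converse. In the next lemma singular numbers are counted with
multiplicity. If $f$ has finite rank, then zero is counted infinitely many
times, which corresponds to extending the systems $\{u_i\}$ and $\{v_i\}$.

\begin{Lemma}\label{OL2} Let $a_1,\dots,a_k,x_1,\dots,x_n$ be a part of the list
of singular numbers of $f$, and let
$$
a_1\ge a_1'\ge\dots\ge a_k\ge a_k'\ge0,\qquad
0\le x_1\le x_1'\le\dots\le x_n\le x_n' .
$$
Put
$$
z:=\sum_i(a_i-a_i')+\sum_i(x_i'-x_i),\qquad
\Delta:=\sum_i(a_i^2-a_i'^2)-\sum_i(x_i'^2-x_i^2).
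$$
If $\Delta=\ka z^2>0$, then there is a step of length $z$ which replaces these
singular numbers by $a_1',\dots,a_k',x_1',\dots,x_n'$ and does not change the
other terms of the Schmidt expansion.
\end{Lemma}
\begin{proof} Denote the corresponding Schmidt pairs by $u_i\otimes v_i$,
$1\le i\le k+n$, and change the sign of $v_i$ for $i>k$. In these systems the
chosen part of $f$ has the matrix
$B=\operatorname{diag}(a_1,\dots,a_k,-x_1,\dots,-x_n)$.

We use the converse of the interlacing theorem (see \cite[Section 4.3]{HJ}).
If $B$ is a real diagonal matrix with entries $\mu_i$ and
$\mu_1\ge\mu_1'\ge\mu_2\ge\mu_2'\ge\dots$, then there are $\zeta\ge0$ and a real
unit vector $c$ such that $B-\zeta cc^T$ has the eigenvalues $\mu_i'$. We apply
it with the new eigenvalues $a_1',\dots,a_k',-x_1',\dots,-x_n'$. Comparison of
traces gives $\zeta=z$. Put
$\ff:=(\sum c_iu_i)\otimes(\sum c_iv_i)\in\Pi$. Then $f-z\ff$ has the required
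singular numbers. Finally,
$\ka z^2=\Delta=\|f\|^2-\|f-z\ff\|^2=2z\<f,\ff\>-z^2$, that is,
$z=b\<f,\ff\>$.
\end{proof}

Here is what the general theory gives for our dictionary.

\begin{Theorem}[{\cite[Theorem 2.3]{ST}}]\label{OT1} Let $\tau$ be nonincreasing
and let $\|f\|_{A_1(\Pi)}<\infty$. Then every realization of the
WGA($\Pi,\tau,b$) satisfies
\be\label{O2}
\|f_m\|\le\Big(1+b(2-b)\sum_{k=1}^m t_k^2\Big)^{-\al/2}
\|f\|^{1-\al}\|f\|_{A_1(\Pi)}^{\al}
\ee
for $0\le\al\le\frac{(2-b)t_m}{(2-b)t_m+2}$.
\end{Theorem}

Above the threshold the restriction on $\al$ disappears.

\begin{Theorem}\label{OT2} Let $t_k\ge2/(4-b)$ for all $k$ and let
$\|f\|_{A_1(\Pi)}<\infty$. Then for every realization of the WGA($\Pi,\tau,b$)
the norms $\|f_m\|_{A_1(\Pi)}$ do not increase, and (\ref{O2}) holds for all
$\al\in[0,1]$.
\end{Theorem}
\begin{proof} Consider one step $f\to f'$ and normalize it by $s_1(f)=1$. Its
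length $z$ satisfies $2b/(4-b)\le z\le1$. Let $V(x):=x-x^2$. The only singular
number that can exceed $1$ is $s_1(f')$, and $V(x)\le V(1)$ for $x\ge1$. Thus
Lemma \ref{OL1} gives
$$
\sum_i\big(V(s_i(f'))-V(s_i(f))\big)\le\int_{E\cap[0,1]}|1-2x|\,dx
\le2\int_0^{z/2}(1-2x)\,dx=z-\frac{z^2}2 .
$$
Together with (\ref{O1}) this yields
$$
\|f'\|_{A_1(\Pi)}-\|f\|_{A_1(\Pi)}\le z-\frac{z^2}2-\ka z^2
=z\Big(1-\frac{4-b}{2b}\,z\Big)\le0 .
$$
The rest is the standard argument from \cite{DT}. We have
$\|f_{m-1}\|^2\le s_1(f_{m-1})\|f\|_{A_1(\Pi)}$. Hence the numbers
$x_m:=\|f_m\|^2/\|f\|_{A_1(\Pi)}^2$ satisfy $x_0\le1$ and
$$
x_m\le x_{m-1}\big(1-b(2-b)t_m^2x_{m-1}\big).
$$
Therefore $x_m^{-1}\ge x_{m-1}^{-1}+b(2-b)t_m^2$ as long as $x_m>0$. This proves
(\ref{O2}) for $\al=1$. For the other $\al$ we combine this bound with
$\|f_m\|\le\|f\|$.
\end{proof}

\section{Upper bounds for the rate of convergence of the WGA($\Pi,t,b$)}
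\label{U}

In this section and the next one $t\in(0,1)$ and $b\in(0,1]$ are fixed. The
equations in (\ref{In2}) can be written as
\be\label{U1}
(1-\la)+w=\theta,\qquad (1-\la^2)-wh=\ka\theta^2 .
\ee

\begin{Theorem}\label{UT1} Let $r>0$, $r\neq\beta$, and $f\in\cA^r$. Then every
realization of the WGA($\Pi,t,b$) satisfies
$$
\|f_m\|\le C(t,b,r)\,m^{-\min(r,\beta)},\qquad m=1,2,\dots.
$$
\end{Theorem}

In the proof the $A_1(\Pi)$-norm is replaced by a potential that depends on the
current size of $s_1$. We build it in three lemmas.

\begin{Lemma}\label{UL1} {\rm (a)} Exactly one triple (\ref{In2}) has $h=w$. It
is $(\la_0,w_0,w_0)$, where
\be\label{U2}
\la_0-w_0=1-bt,\qquad \la_0+w_0=\big(1+bt(2-(4-b)t)\big)^{1/2}.
\ee

{\rm (b)} Equation (\ref{In3}) has a unique root $p\in(0,2)$, and $p\le1$ if and
only if $t\ge2/(4-b)$.

{\rm (c)} Let $(\la,w,h)$ be a maximizer in (\ref{In3}) and
$$
K:=\frac{2(\la+h)}{p(\la^{p-1}+h^{p-1})} .
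$$
Then $h<\la<1$ and $K(p-1)\le h^{2-p}$, with equality if $w<h$.
\end{Lemma}
\begin{proof} Equations (\ref{U1}) are equivalent to
\be\label{U3}
\la=1-\theta+w,\qquad h=2\theta(1-t)/w-2(1-\theta)-w .
\ee
As $w$ runs over $(0,\infty)$, the number $h$ decreases from $+\infty$ to
$-\infty$. So the triples (\ref{In2}) are parametrized by $w\in[w_1,w_0]$, where
$0<w_1<w_0$, $h=\la$ at $w_1$, and $h=w$ at $w_0$. At the latter point
$\la_0w_0=\theta(1-t)$, which gives (a).

By (\ref{U1}) we have $h\le\la<1$ on the whole arc. Hence the function
$M(p,w):=\la^p+wh^{p-1}$ strictly decreases in $p$. Also $M(0,w)>1>M(2,w)$.
This gives the existence and uniqueness of $p$. Since
$\max_wM(1,w)=\la_0+w_0$, the rest of (b) follows from (\ref{U2}).

Differentiating (\ref{U1}) we find $w\,dh/dw=-(2\la+h)$. Therefore
\be\label{U4}
\frac{\partial M}{\partial w}=p(\la^{p-1}+h^{p-1})-2(p-1)h^{p-2}(\la+h).
\ee
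At $w_1$ this equals $(4-2p)\la^{p-1}>0$, so $w_1$ is not a maximizer and
$h<\la$. At a maximizer the derivative (\ref{U4}) is thus nonnegative, and it
vanishes unless $w=w_0$. This is (c).
\end{proof}

From now on $(\la,w,h)$ is a fixed maximizer, so that
\be\label{U5}
\la^p+wh^{p-1}=1 .
\ee
Put $x_*:=(K(p-1))^{1/(2-p)}$ if $p>1$, and $x_*:=0$ if $p\le1$. By Lemma
\ref{UL1}(c) we have $x_*\le h$, and $x_*=h$ if $w<h$. Define
$$
V(x):=Kx^p-x^2,\quad x\in[x_*,1],\qquad\qquad V(x):=V(1),\quad x>1,
$$
and, in the case $p>1$,
$$
V(x):=\frac{2-p}{p-1}\,x_*x,\quad x\in[0,x_*].
$$
The identity $K(p-1)=x_*^{2-p}$ shows that in this case both $V$ and $V'$ are
continuous at $x_*$. Let $\psi(x):=x^2+V(x)$ and $\nu:=\min(p,1)$.

\begin{Lemma}\label{UL2} {\rm (a)} On $(0,1]$ the function $\psi(x)/x^p$ does
not increase, $\psi(x)\ge Kx^2$, and $V(x)\le C(t,b)x^\nu$.

{\rm (b)} If $z\ge\theta$, $E\subset(0,\infty)$ and $|E|\le z$, then
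$\int_E|V'|\le\ka z^2$.
\end{Lemma}
\begin{proof} On $(x_*,1]$ the function $\psi(x)/x^p$ equals $K$. On $(0,x_*)$
its derivative is $(2-p)x^{-p}(x-x_*)<0$. Hence $\psi(x)\ge Kx^p\ge Kx^2$. The
bound for $V$ is clear from the definition. This proves (a).

The derivative $V'$ does not increase on $(0,1)$. Indeed, it is constant on
$(0,x_*)$, and on $(x_*,1)$ we have $V''(x)=Kp(p-1)x^{p-2}-2\le p-2<0$. The
choice of $K$ means that $V'(h)=-V'(\la)$. Denote this number by $\ell$. Then
$\ell\ge0$, because $h<\la$. Either $w=h$, or $V$ is linear on $[0,h]$. In both
cases
$$
V'(w)=\ell,\qquad V(w)=(w/h)V(h).
$$
Thus $V'\ge\ell$ on $(0,w)$, $V'\le-\ell$ on $(\la,1)$, and $|V'|\le\ell$ almost
everywhere outside the set $E_*:=(0,w)\cup(\la,1)$. By (\ref{U1}) and
(\ref{U5}) we have $|E_*|=\theta$ and
\begin{align*}
\int_{E_*}|V'|&=V(w)+V(\la)-V(1)\\
&=K(wh^{p-1}+\la^p-1)+1-\la^2-wh=\ka\theta^2 .
\end{align*}
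In particular, $\ell\le\ka\theta$. Consequently,
$$
\int_E|V'|\le\ell z+\int_{E_*}(|V'|-\ell)=\ell(z-\theta)+\ka\theta^2
\le\ka\theta z\le\ka z^2 .
$$
\end{proof}

For $n\in\mathbb N$ and $\rho>0$ define the potential
\begin{align}
\Phi_{n,\rho}(f)&:=\rho^{p-2}\|f\|^2+\rho^p\sum_{i=1}^nV(s_i(f)/\rho)\label{U6}\\
&\phantom{:}=\rho^{p-2}\sigma_n(f)^2+\rho^p\sum_{i=1}^n\psi(s_i(f)/\rho).\label{U7}
\end{align}
Given a realization, let $m(\rho)$ be the first $m\ge0$ with $s_1(f_m)\le\rho$.
It is finite, since by (\ref{O1}) each earlier iteration reduces the squared
norm by at least $\ka\theta^2\rho^2$. Note that the sequence $\{s_1(f_m)\}$ need
not be monotone.

\begin{Lemma}\label{UL3} For any $n$ and $0<\rho'<\rho$ we have
$$
\Phi_{n,\rho'}(f_{m(\rho')})\le\Phi_{n,\rho}(f_{m(\rho)})
+(\rho')^{p-2}\max_{k\le m(\rho')}\sigma_n(f_k)^2 .
$$
\end{Lemma}
\begin{proof} Write $m:=m(\rho)$, $m':=m(\rho')$, $\mu_{m-1}:=\rho$, and
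$$
\mu_k:=\max\Big(\rho',\min_{m\le i\le k}s_1(f_i)\Big),\qquad m\le k\le m'.
$$
Then $\rho=\mu_{m-1}\ge\mu_m\ge\dots\ge\mu_{m'}=\rho'$. If $\mu_k<\mu_{k-1}$,
then $s_1(f_k)\le\mu_k$. So (\ref{U7}) and the monotonicity of $\psi(x)/x^p$ on
$(0,1]$ give, for $m\le k\le m'$,
\be\label{U8}
\Phi_{n,\mu_k}(f_k)\le\Phi_{n,\mu_{k-1}}(f_k)
+(\mu_k^{p-2}-\mu_{k-1}^{p-2})\sigma_n(f_k)^2 .
\ee
For $m\le k<m'$ we have $s_1(f_k)\ge\mu_k$. Hence the step from $f_k/\mu_k$ to
$f_{k+1}/\mu_k$ has length $z\ge\theta$. Let $E$ be the set from Lemma
\ref{OL1} for this step. By (\ref{U6}), (\ref{O1}) and Lemma \ref{UL2}(b),
\be\label{U9}
\Phi_{n,\mu_k}(f_{k+1})-\Phi_{n,\mu_k}(f_k)
\le\mu_k^p\Big(-\ka z^2+\int_E|V'|\Big)\le0 .
\ee
It remains to add the inequalities (\ref{U8}) and (\ref{U9}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{UT1}] Put
$$
\ga:=\min(r,\beta),\qquad q:=(\ga+1/2)^{-1},\qquad
\delta:=q(r-\ga)=qr+q/2-1 .
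$$
Since $r\ne\beta$, one of the numbers $q-p$ and $\delta$ is positive and the
other is zero. Let $A\ge1$ be a parameter. The constants $C$, $C_1$ below depend
on $t,b,r$ but not on $A$. For $j=0,1,\dots$ set
$$
\rho_j:=2^{-j},\quad m_j:=m(\rho_j),\quad n_j:=\lceil A2^{jq}\rceil,\quad
U_j:=\Phi_{2n_j,\rho_j}(f_{m_j}).
$$
We have $\|f\|\le1$, so $m_0=0$. Lemma \ref{UL2}(a) and the H\"older inequality
give $U_0\le CA^{1-\nu/2}$.

Suppose that $m_{i+1}\le n_i$ for some $i$. The rank of $f-f_k$ is at most $k$.
Hence
$$
\sigma_{2n_i}(f_k)\le\sigma_{n_i}(f)\le2^{-iqr},\qquad k\le m_{i+1}.
$$
We apply Lemma \ref{UL3} with $n=2n_i$, and then increase the number of terms
in (\ref{U6}) from $2n_i$ to $2n_{i+1}$. Estimating the new terms by Lemma
\ref{UL2}(a) and the H\"older inequality, we obtain
\begin{align}
U_{i+1}-U_i&\le\rho_{i+1}^{p-2}2^{-2iqr}
+C\rho_{i+1}^{p-\nu}(2n_{i+1})^{1-\nu/2}2^{-iqr\nu}\notag\\
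&\le C2^{i(q-p-2\delta)}+CA^{1-\nu/2}2^{i(q-p-\nu\delta)} .\label{U10}
\end{align}

We claim that $m_{j+1}\le n_j$ for all $j\ge0$ if $A$ is large enough. Assume
that $m_{i+1}\le n_i$ for all $i<j$. Summation of (\ref{U10}) gives
$U_i\le CA^{1-\nu/2}2^{i(q-p)}$ for $i\le j$. By (\ref{U7}) and Lemma
\ref{UL2}(a),
\be\label{U11}
\|f_{m_i}\|^2\le C\rho_i^{2-p}U_i\le CA^{1-\nu/2}2^{i(q-2)},\qquad i\le j .
\ee
Each step from $f_k$ with $m_i\le k<m_{i+1}$ reduces the squared norm by at
least $\ka\theta^2\rho_{i+1}^2$. Therefore
$$
m_{j+1}\le\sum_{i=0}^j\frac{\|f_{m_i}\|^2}{\ka\theta^2\rho_{i+1}^2}
\le C_1A^{1-\nu/2}2^{jq},
$$
where $C_1$ does not depend on $j$. We fix $A$ with $A^{\nu/2}\ge C_1$, and the
claim follows by induction.

Thus (\ref{U11}) holds for all $i$. If $n_j\le m<n_{j+1}$, then
$$
\|f_m\|^2\le\|f_{m_j}\|^2\le C(t,b,r)2^{-2jq\ga}\le C'(t,b,r)m^{-2\ga}.
$$
For $m<n_0$ it is enough to use $\|f_m\|\le1$.
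\end{proof}

\section{Lower bounds for the rate of convergence of the WGA($\Pi,t,b$)}
\label{L}

The case of equality in Lemma \ref{UL2}(b) tells us what a slow realization
should do. When $s_1=1$, it should lower one singular number from $1$ to $\la$,
and spend the remaining length $w$ on raising other singular numbers from $0$
to $h$. If $w<h$, then raising a number takes several steps, and Lemma
\ref{OL2} requires the sum of the squares of the raised numbers to grow by
exactly $wh$ at each of them. The following lemma provides such a motion.

\begin{Lemma}\label{LL1} There are nondecreasing functions
$x_i:[0,\infty)\to[0,h]$, $i=0,1,\dots$, such that $x_0(0)=h/2$, $x_i(0)=0$ for
$i\ge1$, and for all $s\ge0$
$$
\sum_ix_i(s)=\frac h2+s,\qquad \sum_ix_i(s)^2=\frac{h^2}4+hs,\qquad
x_{i+1}(s+h)=x_i(s).
$$
Only finitely many of the numbers $x_i(s)$ are nonzero, and at least
$\lfloor s/h\rfloor$ of them are equal to $h$.
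\end{Lemma}
\begin{proof} For $s\in[0,h]$ put $D(s):=(h^2/4+hs-s^2)^{1/2}$ and
$$
\xi(s):=\frac12\Big(\frac h2+s-D(s)\Big),\qquad
\xi(s+h):=\frac12\Big(\frac h2+s+D(s)\Big).
$$
Both formulas give $\xi(h)=h/2$. Also $\xi(0)=0$ and $\xi(2h)=h$. Since
$D\ge h/2$, we have $|D'(s)|=|h/2-s|/D(s)\le1$, so $\xi$ does not decrease.
Extend $\xi$ by $0$ to the left of $0$ and by $h$ to the right of $2h$. Define
$x_i(s):=\xi(s+h-ih)$.

Let $s=jh+s'$ with an integer $j\ge0$ and $s'\in[0,h)$. Then $x_i(s)=h$ for
$i<j$ and $x_i(s)=0$ for $i>j+1$. The two remaining numbers are $\xi(s'+h)$ and
$\xi(s')$. Their sum is $h/2+s'$, and the sum of their squares is $h^2/4+hs'$.
All the assertions follow.
\end{proof}

Call a step {\it simple} if it is admissible and is obtained from Lemma
\ref{OL2} with $k=1$, $a_1=s_1(f)$ and $a_1'>0$. We list only those $x_i$ which
really change, so only $x_1$ can be zero. Put $J:=\lceil h/(2w)\rceil+1$.

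\begin{Lemma}\label{LL2} Let $f\ne0$ have finite rank, and let $\rho:=s_1(f)$
have multiplicity $N$. There are $N$ consecutive simple steps such that after
the first $n$ of them, $1\le n\le N$, the following holds. Exactly $N-n$
singular numbers are equal to $\rho$. The singular numbers of $f$ from
$(0,\rho)$ are untouched. All the new singular numbers are less than $\rho$, at
least $n-J$ of them equal $\la\rho$, and at least $nw/h-J$ of them equal
$h\rho$.
\end{Lemma}
\begin{proof} Let $\rho=1$. Each step lowers one copy of $1$.

The first $J-1$ steps (or all the steps, if $N<J$) raise one zero towards $h/2$
in equal increments $w':=h/(2(J-1))\le w$. Such an increment increases the
square of the raised number by some $\eta\le wh$. The function
$$
\la'\mapsto1-\la'^2-\eta-\ka(1-\la'+w')^2
$$
is negative at $0$, and by (\ref{U1}) it is nonnegative at $\la$. We take its
root $\la'\in(0,\la]$ and apply Lemma \ref{OL2} with $a_1'=\la'$. The step is
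admissible because $\ka z^2=1-\la'^2-\eta\ge\ka\theta^2$.

After these steps the raised number and the zeros form the list $\{x_i(0)\}$
from Lemma \ref{LL1}. The remaining steps correspond to $s=0,w,2w,\dots$. Each
of them lowers a copy of $1$ to $\la$ and replaces $\{x_i(s)\}$ by
$\{x_i(s+w)\}$. The order required in Lemma \ref{OL2} holds, since
$x_{i+1}(s+w)\le x_{i+1}(s+h)=x_i(s)$. By Lemma \ref{LL1} and (\ref{U1}),
$$
z=1-\la+w=\theta,\qquad \Delta=1-\la^2-wh=\ka\theta^2 .
$$
So these steps exist and are admissible. After $n\ge J-1$ steps we have
obtained at least $n-J+1$ copies of $\la$ and at least
$\lfloor(n-J+1)w/h\rfloor\ge nw/h-J$ copies of $h$. For $n<J-1$ the two lower
bounds are trivial.
\end{proof}

\begin{Theorem}\label{LT1} For $f\in\Pi$ there is a realization of the
WGA($\Pi,t,b$) which consists of simple steps and satisfies
$\|f_m\|\ge c(t,b)(m+1)^{-\beta}$ for all $m\ge0$.
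\end{Theorem}
\begin{proof} First we produce a singular number of large multiplicity. Choose
$k\in\mathbb N$ with
\be\label{L1}
\binom{2k}{k}\ge1+\frac{2J}{(1-\la^p)(1-h^p)}
\ee
and put $\rho_*:=(\la_0w_0)^k$. The triple $(\la_0,w_0,w_0)$ satisfies
(\ref{U1}). By Lemma \ref{OL2} there is therefore a simple step which replaces
the largest singular number $\rho$ and a zero by $\la_0\rho$ and $w_0\rho$. We
repeat such splittings until the moment $m_*:=m(\rho_*)$. At this moment all
the numbers greater than $\rho_*$ in the binary tree of splittings have been
split, and no other number has. So $s_1(f_{m_*})=\rho_*$, and its multiplicity
is at least $\binom{2k}k$.

From the moment $m_*$ on we apply Lemma \ref{LL2} again and again. The levels
$\rho$ of the successive applications strictly decrease. Let
$$
\Gamma:=\{\rho_*\la^ih^j\,:\,i,j=0,1,\dots\},\qquad
P_m:=\sum_{i:\,s_i(f_m)\in\Gamma}s_i(f_m)^p .
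$$
During an application at a level $\rho\notin\Gamma$ the quantity $P_m$ does not
fall below its value at the beginning of this application. If $\rho\in\Gamma$,
then by (\ref{U5}) the first $n$ steps of the application change $P_m$ by at
least
$$
\rho^p\big(-n+(n-J)\la^p+(nw/h-J)h^p\big)\ge-2J\rho^p .
$$
Each level occurs at most once. Hence (\ref{L1}) gives, for all $m\ge m_*$,
$$
P_m\ge\binom{2k}k\rho_*^p-2J\sum_{\rho\in\Gamma}\rho^p\ge\rho_*^p .
$$
The rank of $f_m$ is at most $m+1$, so $P_m\le(m+1)^{1-p/2}\|f_m\|^p$ by the
H\"older inequality. Thus $\|f_m\|\ge\rho_*(m+1)^{-\beta}$. For $m<m_*$ we have
$\|f_m\|\ge s_1(f_m)>\rho_*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{InT2}] (i) We may assume that $s_1(f)=1$.
Let $\{f^0_k\}$ be the realization from Theorem \ref{LT1}. We build a
realization for $f$ with the following property. For each $m$ a Schmidt
expansion of $f_m$ splits into two parts, $f_m=F+R$, where $F$ has the same
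nonzero singular numbers as $f^0_k$ for some $k\le m$. This is enough, since
then $\|f_m\|\ge\|f_k^0\|\ge\|f_m^0\|$.

For $m=0$ let $F$ be the first Schmidt term of $f$. Suppose that $f_m$ has been
built. If $s_1(R)>s_1(F)$, we take the first Schmidt pair of $R$ as
$\ff_{m+1}$, and $F$ does not change. Otherwise $s_1(f_m)=s_1(f_k^0)$, and we
repeat on $F$ the simple step $f^0_k\to f^0_{k+1}$. Let $z_0$ be its length.
Lemma \ref{OL2} applies directly unless this step raises a zero, $x_1=0<x_1'$,
and $R$ has infinite rank.

In the remaining case choose singular numbers $\e$ and $\delta$ of $R$ with
$$
0<2\e\le\delta<\min(a_1',x_1',z_0/2).
$$
Use $x_1=\e$ in place of $x_1=0$, and in addition lower $a_2=\delta$ to some
$\delta'\in[0,\delta]$. Then in Lemma \ref{OL2}
$$
z=z_0-\e+\delta-\delta',\qquad \Delta=\ka z_0^2+\e^2+\delta^2-\delta'^2 .
$$
For $\delta'=\delta$ we have $\ka z^2<\Delta$. For $\delta'=0$ we have
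$\ka z^2\ge\ka z_0^2+z_0\delta>\ka z_0^2+2\delta^2\ge\Delta$. So
$\ka z^2=\Delta$ for some $\delta'$. Then $z\ge z_0$, and the step is
admissible. We assign the term with the singular number $\delta'$ to $R$ and the
other new terms to $F$. This completes the induction.

(ii) The upper bound is Theorem \ref{UT1}. For the lower bound take $f$ with
$s_n(f)^2=n^{-2r}-(n+1)^{-2r}$. It belongs to $\cA^r$, and every realization
satisfies $\|f_m\|\ge\sigma_m(f)=(m+1)^{-r}$. Part (i) for the same $f$ gives
the lower bound of order $m^{-\beta}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{InT1}] The last assertion is Lemma
\ref{UL1}(b). For $\beta\ge1/2$ the upper bound follows from Theorem \ref{OT2}.
For $f\in A_1(\Pi)$ we have $\sigma_n(f)^2\le s_{n+1}(f)\le(n+1)^{-1}$, that is,
$A_1(\Pi)\subset\cA^{1/2}$. So for $\beta<1/2$ the upper bound follows from
Theorem \ref{UT1}. Theorem \ref{LT1} gives the lower bound of order
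$m^{-\beta}$. Finally, if $f$ has rank $2m$ and all its nonzero singular numbers
equal $1/(2m)$, then $f\in A_1(\Pi)$ and $\|f_m\|\ge\sigma_m(f)=m^{-1/2}/2$.
\end{proof}

\section{Convergence of the WGA($\Pi,\tau$) for $A_1(\Pi)$}
\label{C}

In this section $b=\ka=1$ and $\tau$ is an arbitrary weakness sequence. Denote
$$
\omega_s:=\Big(2^{-s}\sum_{k=2^s}^{2^{s+1}-1}t_k^2\Big)^{1/2},\qquad s=0,1,\dots.
$$

\begin{Theorem}[{\cite{LT1}}]\label{CT1} If $\sum_s\omega_s=\infty$, then the
Weak Greedy Algorithm with the weakness sequence $\tau$ converges for every
dictionary in a Hilbert space and every element of this space.
\end{Theorem}

Using Temlyakov's criterion \cite{VT82}, Novikov \cite{N} showed that this
condition is also necessary for convergence for all dictionaries. By
\cite[Theorem 6.3]{ST} it remains necessary if, for each dictionary $\cD$, only
the elements of $A_1(\cD)$ are considered. We show that the single dictionary
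$\Pi$ already forces it.

\begin{Theorem}\label{CT2} The following conditions are equivalent.

{\rm (i)} $\|f_m\|\to0$ for every $f\in A_1(\Pi)$ and every realization of the
WGA($\Pi,\tau$).

{\rm (ii)} The same is true for every $f\in H$.

{\rm (iii)} $\sum_s\omega_s=\infty$.
\end{Theorem}
\begin{proof} {\bf Sufficiency.} By Theorem \ref{CT1}, (iii) implies (ii), and
(ii) contains (i).

{\bf Necessity.} Let $\sum_s\omega_s<\infty$. We need numbers $d_k\in(0,1]$
such that
\be\label{C1}
d_k\ge t_k,\qquad \sum_{k=1}^\infty\frac{d_k^2}{T_k}<\infty,\qquad\text{where}
\quad T_k:=d_1+\dots+d_k .
\ee
Majorants of this kind were found in \cite[Lemma 4.4]{N}. Here is a short
construction. Put $\e_s:=\max(2^{-s},\sup_{j\ge s}2^{s-j}\omega_j)$. Then
$\omega_s\le\e_s\le1$, $\e_{s+1}\le2\e_s$, and $\sum_s\e_s<\infty$. For
$2^s\le k<2^{s+1}$ put $d_k:=\max(t_k,\e_s)$. For these $k$ we have
$T_k\ge2^{s-2}\e_s$, and the sum of their $d_k^2$ is at most $2^{s+1}\e_s^2$. So
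the series in (\ref{C1}) does not exceed $8\sum_s\e_s$.

Let $f$ have rank $N$, with all nonzero singular numbers equal to $N^{-1/2}$.
Then $\|f\|=1$. Put $\rho_j:=(0.9)^jN^{-1/2}$. We build a realization in stages
$j=0,1,\dots$, some of which may be empty. Stage $j$ begins with a residual
whose singular numbers do not exceed $\rho_j$. Each singular number
$a>\rho_{j+1}$ is joined with its own zero singular number into a pair $(a,x)$,
$x=0$. There are at most $\rho_{j+1}^{-2}$ pairs. During the stage only the
pairs change, and we maintain the inequalities
\be\label{C2}
a^2+x^2\le\rho_j^2,\qquad 0\le x\le\rho_{j+1}.
\ee
Call a pair active if $a>\rho_{j+1}$. For an active pair $x<0.44\rho_j$ and
$a-x>0$. The stage ends when there are no active pairs. Until then, at
iteration $k$ we take an active pair with the largest $a$, so that
$a=s_1(f_{k-1})$, and consider two cases.

If $d_k>0.4$, we make the exact greedy step which replaces $a$ by $0$. Its
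length is $z_k=a\le2.5d_k\rho_j$, and the pair ceases to be active.

If $d_k\le0.4$, we put $z_k:=d_k\rho_j<a$ and replace $(a,x)$ by
$(a-\eta,x+z_k-\eta)$ with a suitable $\eta\in[0,z_k]$. The quantity $\Delta$
from Lemma \ref{OL2} is negative for $\eta=0$ and equals $2az_k-z_k^2>z_k^2$ for
$\eta=z_k$. We choose $\eta$ with $\Delta=z_k^2$ and obtain a step of length
$z_k\ge t_ks_1(f_{k-1})$. The new $x$ is less than $0.84\rho_j$, so (\ref{C2})
is preserved. The difference $a-x$ drops by exactly $d_k\rho_j$.

Initially $a-x\le\rho_j$. Hence the sum of $d_k$ over the iterations which use a
given pair and leave it active is at most $1$, and the sum over all iterations
which use it is at most $2$. If iteration $k$ belongs to stage $j$, we conclude
that
$$
T_k\le2\sum_{i=0}^j\rho_{i+1}^{-2}\le13\rho_j^{-2}.
$$
Therefore
$$
\sum_kz_k^2\le6.25\sum_{k=1}^\infty d_k^2\min\Big(\frac1N,\frac{13}{T_k}\Big).
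$$
By (\ref{C1}) and dominated convergence the right side is less than $1/2$ for
large $N$. For such $N$ the residual never vanishes, so all iterations are
defined, and $\|f_m\|^2\ge1/2$ for all $m$ by (\ref{O1}). Since
$N^{-1/2}f\in A_1(\Pi)$, condition (i) fails.
\end{proof}

For a nonincreasing $\tau$ we have $t_{2^{s+1}}\le\omega_s\le t_{2^s}$, so (iii)
becomes $\sum_kt_k/k=\infty$.

\section{Discussion}
\label{D}

{\bf The size of the exponent.} For $t\ge2/(4-b)$ the derivative (\ref{U4}) is
positive, and (\ref{In3}) reduces to $\la_0^p+w_0^p=1$. For $b=1$ this reads
$$
\Big(\frac{\sqrt{(1-t)(1+3t)}+(1-t)}2\Big)^p
+\Big(\frac{\sqrt{(1-t)(1+3t)}-(1-t)}2\Big)^p=1 .
$$
At $t=2/3$ a slowest realization splits each singular number $\rho$ into
$2\rho/3$ and $\rho/3$. Numerically, $\beta(0.9,1)\approx1.23$. So an error of
ten percent in the greedy step can make the decay as slow as about $m^{-1.23}$,
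even for a function of rank one.

Now let $t\to0$ with $b$ fixed, and put $\e:=2-p$. By (\ref{U1}), equation
(\ref{In3}) can be written as
$$
\max\big(\la^2(\la^{-\e}-1)+wh(h^{-\e}-1)\big)=\ka\theta^2 .
$$
By (\ref{U3}) we have $w=2\theta/(2+h)+O(t^2)$ uniformly on the arc, and the
range of $h$ exhausts $(0,1)$. The choice $h=1/2$ shows that $\e=O(t)$. The
expression under the maximum is then
$\e\theta\big(h(1-2\ln h)/(2+h)+O(t)\big)$, uniformly in $h$. The function
$h(1-2\ln h)/(2+h)$ takes its largest value $1/c_*$ at $h=1/c_*$, where
$c_*=2.09\dots$ is the root of $c(2\ln c-1)=1$. Thus
$$
\beta(t,b)\sim\frac{c_*}4(2-b)t,\qquad t\to0 .
$$
The exponent given by Theorem \ref{OT1}, which is valid for all dictionaries,
behaves as $(2-b)t/4$. So for small $t$ the special structure of $\Pi$ improves
it only by the factor $c_*$. We also see that $w<h$ for small $t$, so that the
splitting into $\la_0\rho$ and $w_0\rho$ is no longer extremal there.

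{\bf Matrices.} The upper bounds hold for real matrices of any size with the
Frobenius norm, with constants independent of the size. The first $m$ steps of
the realization in Theorem \ref{LT1} take place in matrices of size
$(m+1)\times(m+1)$.

{\bf Remote projections.} Regard $f\in H$ as an integral operator, and let
$\cL$ consist of the subspaces $L_v:=\{f: fv=0\}$, $\|v\|=1$. The unit vectors
of the complements $L_v^\perp$ form exactly the dictionary $\Pi$. As noted in
\cite[Remark 5.1]{ST}, the Weak Remote Projections Algorithm for $\cL$ is then a
realization of the WGA($\Pi,\tau$). Namely, it is a realization in which
$\ff_m=u\otimes v$ with $u$ proportional to $f_{m-1}v$. Its step multiplies
$f_{m-1}$ on the right by an orthogonal projection, so no singular number
increases. The second half of the proof of Theorem \ref{OT2} then gives
(\ref{O2}) with $\al=b=1$ for every weakness sequence. For $t<2/3$ this rate is
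strictly better than the one in Theorem \ref{InT1}. Thus the passage from remote
projections to the associated greedy algorithm can lose a power of $m$.

{\bf What remains open.} For $r=\beta$, Theorem \ref{InT2} determines the order
of $e_m(\cA^r,t,b)$ only up to a factor $m^{o(1)}$. For weakness sequences that
tend to zero we have found the criterion of convergence on $A_1(\Pi)$, but not
the order of the error.

\end{document}
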